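# Fluctuations of entropy and of the largest mean without uniform convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Vapnik and Chervonenkis [2] proved that the means of functions $0\le Q(x,\alpha)\le1$ converge uniformly to their expectations exactly when, for every $\varepsilon$, the $\varepsilon$-entropy per symbol takes its least possible value. The paper [1] describes the opposite case: the class fills a corridor, and the entropy per symbol is the mean logarithm of its width. Both results are laws of large numbers. Here we find the form of the fluctuations, with no condition on the size of the class.

For an iid sample of length $n$, let $Z_n$ be either $\sup_\alpha\sum_i Q(x_i,\alpha)$ or the normalised logarithm of the volume that defines the $\varepsilon$-entropy. We assume that $Z_n$ is measurable. Put

$$\gamma_n=\frac{\mathbf E Z_n}{n},\qquad B_n=\sup_{w\ge1}\frac{n^2}{w}(\gamma_n-\gamma_{n+w}),\qquad \rho_n=(B_n+\sqrt n)^{1/2},$$

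and let $\xi$ be standard normal. We prove three statements.

1. For every $\eta>0$ there is a constant $K$, depending on $\eta$ alone, such that for every class, distribution and $n$, some convex nondecreasing function $\varphi$ satisfies, for all $s$,
$$\mathbf P\{\varphi(\xi)\le s-K\rho_n\}-\eta\ \le\ \mathbf P\{Z_n\le s\}\ \le\ \mathbf P\{\varphi(\xi)\le s\}+\eta .$$
In general the shift cannot be made $o(\rho_n)$.

2. For a fixed class and distribution, $\rho_n=o(\sqrt n)$ outside a set $\mathcal E$ of sample lengths with $\sum_{n\in\mathcal E}1/n<\infty$. Outside $\mathcal E$, every limit law of $(Z_n-\mathbf EZ_n)/\sqrt n$ is the law of a convex nondecreasing function of $\xi$. Such a limit is normal (possibly degenerate) if and only if its third moment is zero. For suprema the exceptional set cannot be removed.

3. Suppose that the class is countable, the space is standard Borel, and all maximal corridors have the same width $D_0(x)$. Then, outside $\mathcal E$, the logarithm of the volume obeys the central limit theorem, with variance $\operatorname{Var}\ln D_0(x)$ per symbol.

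The laws of the variables $\varphi(\xi)$ are exactly the laws of finite suprema of countable Gaussian families with arbitrary means. So the Gaussian shape of a supremum persists far beyond the range of Gaussian approximation. At the scale $\sqrt n$ it holds, for example, for the largest of $N$ sums whenever $\ln N=o(n)$.

## Introduction

Let $P$ be a probability measure on $X$, and let $Q(x,\alpha)$, $\alpha\in\Lambda$, be a nonempty class of measurable functions with values in $[0,1]$. Samples $x^n=(x_1,\dots,x_n)$ are iid with law $P$. We write $Pf=\int f\,dP$, and $\Phi$ denotes the distribution function of $\xi$.

As in [1], for $\varepsilon>0$ put

$$Y(x^n)=\{y\in\mathbb R^n:\ \exists\alpha\ \ \forall i\ \ |Q(x_i,\alpha)-y_i|<\varepsilon/2\}.$$

Let $V(x^n)$ be the volume of this set. The asymptotic entropy per symbol is $C(\varepsilon)=\lim n^{-1}\mathbf E\ln V(x^n)$. We study the two functionals

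$$\text{(S)}\quad Z(x^n)=\sup_\alpha\sum_{i=1}^n Q(x_i,\alpha),\qquad\qquad \text{(V)}\quad Z(x^n)=\frac{\ln\big(V(x^n)/\varepsilon^n\big)}{\ln(1+1/\varepsilon)},$$

and write $Z_n=Z(x^n)$. All suprema over $\alpha$ and all volumes are assumed measurable. This is automatic for countable $\Lambda$.

Up to an affine change, (S) gives the minimal empirical risk when applied to the class $1-Q$. It gives the largest deviation of means from expectations when applied to the class $(1\pm(Q-PQ))/2$. For indicator functions and $\varepsilon=1$, (V) is $\log_2N(x^n)$, where $N(x^n)$ is the number of different labellings of the sample by the class.

The first order behaviour of these quantities is the subject of [1], [2] and Talagrand's work [3]. Concentration inequalities bound their fluctuations from above [4, 5]; see [6] for recent estimates of the minimal risk. Results on the distribution itself need further hypotheses.

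- Donsker theorems, and the Gaussian approximations of Chernozhukov, Chetverikov and Kato [7], restrict the size of the class. For $N$ functions, $\ln N$ may grow only as a fractional power of $n$.
- Ishitani's central limit theorem [9] for Kingman's subadditive processes [8] assumes fast convergence of the expectations.
- Del Barrio and Loubes [10] avoid such an assumption for transportation costs with a unique potential. We borrow their use of the Efron–Stein inequality in Theorem 3.

The model for our main result is Ehrhard's inequality [11]. It implies that a finite supremum of countably many jointly Gaussian variables is distributed as a convex nondecreasing function of $\xi$. Theorem 1 obtains this shape without comparing the sample with any Gaussian process. In exchange, it does not identify $\varphi$. Theorems 3 and 4 do so under a uniqueness condition.

Two ideas in the proof of Theorem 1 come from the Gaussian theory. Following $\Phi^{-1}$ of three conditional probabilities, truncated at different levels, is taken from Borell [12]. Steering the three copies by predictable perturbations is close to van Handel's argument [13].

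## Functionals having weights

For $I\subseteq\{1,\dots,n\}$ let $x_I$ be the corresponding subsample, and put $Z(\varnothing)=0$.

**Assertion 1.** *The functionals (S) and (V) are symmetric and have the following properties.*

*(a) Adding a point to the sample increases $Z$ by an amount in $[0,1]$.*

*(b) Every sample has weights $a_1,\dots,a_n$ such that*
$$\sum_{i=1}^n a_i=Z(x^n),\qquad \sum_{i\in I}a_i\le Z(x_I)\quad\text{for all }I.$$

Symmetry is clear, and so is (a) for (S). As weights for (S), take a limit point of the vectors $(Q(x_i,\alpha))_{i\le n}$ along a maximising sequence of parameters.

For (V), the projection of $Y(x^n)$ on the coordinates $I$ is $Y(x_I)$. Every nonempty section of $Y(x^n)$ parallel to an axis has length between $\varepsilon$ and $1+\varepsilon$. This gives (a).

Now let $y$ be uniform on $Y(x^n)$, and let $h_i$ be the conditional differential entropy of $y_i$ given $y_1,\dots,y_{i-1}$. Then $\sum_i h_i=\ln V(x^n)$. Conditioning does not increase entropy, so $\sum_{i\in I}h_i$ is at most the entropy of $y_I$, and hence at most $\ln V(x_I)$. The numbers $a_i=(h_i-\ln\varepsilon)/\ln(1+1/\varepsilon)$ satisfy (b). ∎

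For (V), property (b) is the box theorem of Bollobás and Thomason [14].

**Note 1.** Weights lie in $[0,1]$, because $Z(x^n)-Z(x_{\{j\ne i\}})\le a_i\le Z(x_i)$. The admissible weight vectors form a compact convex polytope determined by the numbers $Z(x_I)$. We always take its point of least Euclidean norm. This choice is measurable and commutes with permutations of the sample.

Consequently $\mathbf Ea_i=\gamma_n$ for each $i$. By (b), the sequence $\gamma_n$ is nonincreasing. We denote its limit by $\gamma$.

Theorems 1–3 use only symmetry, measurability, (a) and (b).

**Assertion 2.** *Always $0\le B_n\le \mathbf EZ_n$. For (S) we also have*
$$B_n\le R_n:=\mathbf E\sup_\alpha\sum_{i=1}^n\big(Q(x_i,\alpha)-PQ(\cdot,\alpha)\big).$$

From $\mathbf EZ_{n+w}\ge \mathbf EZ_n$ we get $\gamma_n-\gamma_{n+w}\le w\gamma_n/n$, which gives the first upper bound.

For (S), let $S$ be the supremum in the definition of $R_n$. For every $\alpha$,

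$$\mathbf E[Z_{n+w}\mid x^n]\ge\sum_{i\le n}Q(x_i,\alpha)+wPQ(\cdot,\alpha)\ge\Big(1+\frac wn\Big)\sum_{i\le n}Q(x_i,\alpha)-\frac wnS .$$

Take the supremum over $\alpha$ and then the expectation. We obtain $\gamma_n-\gamma_{n+w}\le wR_n/(n(n+w))$. ∎

**Note 2.** For a class of $N\ge2$ functions, Hoeffding's lemma gives $R_n\le\sqrt{n\ln N/2}$. So $\rho_n=O((n\ln N)^{1/4})$ for (S).

## Existence of a convex profile

**Theorem 1.** *For every $\eta\in(0,1)$ there is a constant $K$, depending only on $\eta$, with the following property. For every symmetric measurable functional satisfying (a) and (b), every $P$ and every $n$, there is a convex nondecreasing $\varphi:\mathbb R\to\mathbb R$ such that, for all $s$,*
$$\mathbf P\{\varphi(\xi)\le s-K\rho_n\}-\eta\ \le\ \mathbf P\{Z_n\le s\}\ \le\ \mathbf P\{\varphi(\xi)\le s\}+\eta .$$

Two samples have no midpoint, so we first construct a substitute for one.

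Fix $p\in(0,1]$. We build three sequences $x^-,x^0,x^+$ in $n$ steps, indexing them by $\sigma\in\{-1,0,1\}$. Before step $i$ a function $b_i$ on $X$ is chosen. It may depend measurably on the past, and it satisfies

$$Pb_i=0,\qquad |b_i|\le p/2 .$$

At step $i$ we draw, independently of each other and of the past, two points $z_i,z_i'$ with law $P$, a number $\omega_i$ uniform on $[0,1]$, and a coin. The coin declares the step *double* with probability $p$.

If the step is not double, all three sequences receive $z_i$. If it is double, we put

$$x_i^\sigma=\begin{cases}z_i,&\text{if }\ \omega_i\le\dfrac12+\sigma\,\dfrac{b_i(z_i)-b_i(z_i')}{2p},\\[2mm] z_i',&\text{otherwise.}\end{cases}$$

Given the past and a double step, $x_i^\sigma$ has density $1+\sigma b_i/p$ with respect to $P$. Given the past alone, its density is therefore $1+\sigma b_i$. The conditional probability that the three choices do not all agree is $\iint|b_i(z)-b_i(z')|\,dP\,dP\le2P|b_i|$.

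**Lemma 1.** *For any such choice of the functions $b_i$,*
$$\mathbf E\Big(Z(x^0)-\frac{Z(x^+)+Z(x^-)}2\Big)_+\le pB_n+\Big(2\sum_{i=1}^n\mathbf E\,P|b_i|\Big)^{1/2}.$$

Let $w$ be the number of double steps. Form a pooled sample of length $n+w$ from all the $z_i$ and from the $z_i'$ of the double steps, and take its weights. Let $a_i^\sigma$ be the weight of the entry chosen as $x_i^\sigma$. By (b), $Z(x^\sigma)\ge\sum_i a_i^\sigma$. Hence

$$Z(x^0)-\frac{Z(x^+)+Z(x^-)}2\le\Big[Z(x^0)-\sum_i a_i^0\Big]+\sum_i\Big(a_i^0-\frac{a_i^++a_i^-}2\Big).$$

The square bracket is nonnegative. Given the coins and all the $\omega_i$, the pooled sample is iid and $x^0$ is a fixed subsample of it. So the conditional expectation of the bracket is $n(\gamma_n-\gamma_{n+w})\le wB_n/n$. Its expectation is at most $pB_n$.

For the last sum, condition instead on the coins and on all the points. This fixes the weights. Reveal $\omega_1,\omega_2,\dots$ in order. At each step, the probability of choosing $z_i$ for $x^0$ is the average of the corresponding probabilities for $x^+$ and $x^-$. The summands are thus martingale differences. They are bounded by 1 and vanish when the three choices agree. The second moment of the sum is therefore at most $2\sum_i\mathbf E\,P|b_i|$, and Lemma 1 follows.

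Now fix $L\ge1$ and $\tau\ge1$. Until the end of Lemma 3, constants in $O(\cdot)$ depend only on $L$. At step $i$ we write

$$k=n-i+1,\qquad \theta=\frac1{k\tau}.$$

Let $g:\mathbb R\to[-3L,L]$ have Lipschitz constant $1/\tau$. For $0\le i\le n$ define

$$U_i(x_1,\dots,x_i)=\Phi^{-1}\Big(\int\Phi\big(g(Z(x^n))\big)\,dP(x_{i+1})\cdots dP(x_n)\Big).$$

These functions take values in $[-3L,L]$. For fixed $x_1,\dots,x_{i-1}$ put

$$m=\int U_i(x_1,\dots,x_{i-1},x)\,dP(x),\qquad d(x)=U_i(x_1,\dots,x_{i-1},x)-m .$$

**Lemma 2.** *For all $x_1,\dots,x_i$ we have $Pd=0$, $\sup|d|=O(1/\tau)$, $Pd^2=O(1/k)$, and*
$$U_i-U_{i-1}=d(x_i)+\tfrac12U_{i-1}\,Pd^2+O(\theta).$$

By (a), replacing one point changes $Z$ by at most 1. The function $\Phi^{-1}$ is smooth on $[\Phi(-3L),\Phi(L)]$. These two facts give the bound on $\sup|d|$.

With the first $i-1$ points fixed, $\Phi(g(Z))$ is a symmetric function of $k$ iid points with values in $[0,1]$. Its centred conditional expectations given single points are orthogonal and have equal variances. By Bessel's inequality each variance is at most $1/k$. Applying $\Phi^{-1}$ gives $Pd^2=O(1/k)$.

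It follows that $P|d|^3$ and $(Pd^2)^2$ are $O(\theta)$. Since $\Phi''(m)=-m\Phi'(m)$, Taylor's formula gives

$$\Phi(U_{i-1})=P\,\Phi(m+d)=\Phi(m)-\tfrac12m\,\Phi'(m)\,Pd^2+O(\theta).$$

Thus $U_{i-1}=m-\frac12m\,Pd^2+O(\theta)$, and so $m=U_{i-1}+\frac12U_{i-1}Pd^2+O(\theta)$. As $U_i=m+d(x_i)$, Lemma 2 follows.

**Lemma 3.** *For all $T,\delta>0$ there is $K_0=K_0(T,\delta)$ with the following property. If $|u_\pm|\le T$ and $\mathbf P\{Z_n\le s_\pm\}\ge\Phi(u_\pm)$ for both signs, then*
$$\mathbf P\Big\{Z_n\le\frac{s_++s_-}2+K_0\rho_n\Big\}\ge\Phi\Big(\frac{u_++u_-}2-\delta\Big).$$

Put $s_0=(s_++s_-)/2$. Let $g_\pm(z)$ be $L-(z-s_\pm)/\tau$ truncated to $[-3L,L]$. Let $g_0(z)$ be $L-(z-s_0)/\tau$ truncated to $[-L,L]$. Then

$$\frac{g_+(z)+g_-(z')}2\le g_0\Big(\frac{z+z'}2\Big)\qquad\text{for all } z,z'. \tag{1}$$

Indeed, if $g_+(z)$ or $g_-(z')$ equals $-3L$, the left side is at most $-L$. Otherwise it is at most $L$ and at most the average of the untruncated values.

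Let $U_i^\sigma$ be the function $U_i$ built from $g_\sigma$ and evaluated on the sequence $x^\sigma$. Put

$$J_i=\tfrac12(U_i^++U_i^-)-U_i^0 .$$

The number $J_0$ is not random, and our aim is to bound it from above. We shall choose the $b_i$ so that a power of $(J_i)_+$ is nearly a submartingale.

Consider step $i$, conditionally on the past. Write $U^\sigma$ and $J$ for the values at time $i-1$, and $d^\sigma$ for the three functions of Lemma 2. Put

$$\bar U=\frac{U^++U^-}2,\qquad \bar d=\frac{d^++d^-}2,\qquad t=\frac{d^+-d^-}2,\qquad v=\bar d-d^0 .$$

We choose

$$b_i=\tfrac14\big[U^-(d^-+\bar d)-U^+(d^++\bar d)\big]. \tag{2}$$

By Lemma 2, $Pb_i=0$ and $P|b_i|=O(k^{-1/2})$. Also $|b_i|\le M/(2\tau)$ for some $M=M(L)\ge1$. We assume $\tau\ge M$ and take $p=M/\tau$. Then (2) is an admissible choice.

Lemma 2 shows that the increment $\Delta=J_i-J_{i-1}$ equals $\zeta+\kappa+O(\theta)$, where

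$$\zeta=\tfrac12d^+(x_i^+)+\tfrac12d^-(x_i^-)-d^0(x_i^0),$$

$$\kappa=\tfrac14U^+P(d^+)^2+\tfrac14U^-P(d^-)^2-\tfrac12U^0P(d^0)^2 .$$

Since $x_i^\sigma$ has density $1+\sigma b_i$, we have $\mathbf E\zeta=P(b_it)$. The identities $(d^\pm)^2=\bar d^{\,2}\pm t(d^\pm+\bar d)$ and (2) give

$$\kappa=\tfrac12\bar U\,P\bar d^{\,2}-\tfrac12U^0P(d^0)^2-P(b_it).$$

So the terms containing $t$ cancel in $\mathbf E\Delta$. Substituting $\bar d=d^0+v$ and $J=\bar U-U^0$, we find

$$\mathbf E\Delta=\tfrac12P\big[J(d^0)^2+2\bar U d^0v+\bar Uv^2\big]+O(\theta). \tag{3}$$

If the step is not double, then $\zeta=v(z_i)$. Given a double step, all three points have densities at most 2, so the conditional mean of $\zeta^2$ is $O(1/k)$. Hence $\mathbf E\zeta^2=Pv^2+O(p/k)$. Moreover $\zeta=O(1/\tau)$ and $\kappa=O(\min(1/k,1/\tau^2))$. Therefore

$$\mathbf E\Delta^2=Pv^2+O(\theta),\qquad \mathbf E|\Delta|^3=O(\theta). \tag{4}$$

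Take $q=3L^2+3$. The function $u\mapsto u_+^q$ has a bounded third derivative on the range of the $J_i$. Taylor's formula with (3) and (4) gives

$$\begin{aligned}\mathbf E(J+\Delta)_+^q-J_+^q&=\frac q2J_+^{q-2}\,P\big[J^2(d^0)^2+2J\bar Ud^0v+(J\bar U+q-1)v^2\big]+O(\theta)\\&=\frac q2J_+^{q-2}\,P\big[(Jd^0+\bar Uv)^2+(q-1-\bar UU^0)v^2\big]+O(\theta).\end{aligned}$$

Since $|\bar U|\le3L$ and $|U^0|\le L$, the last integrand is nonnegative. We now take full expectations and sum over the steps:

$$(J_0)_+^q\le\mathbf E(J_n)_+^q+O\Big(\frac{1+\ln n}\tau\Big).$$

At the end of the process, $U_n^\sigma=g_\sigma(Z(x^\sigma))$. The function $g_0$ is nonincreasing with Lipschitz constant $1/\tau$, so (1) implies

$$J_n\le\frac1\tau\Big(Z(x^0)-\frac{Z(x^+)+Z(x^-)}2\Big)_+ .$$

Also $J_n\le2L$ and $\sum_i P|b_i|=O(\sqrt n)$. Lemma 1 now yields

$$(J_0)_+^q=O\Big(\frac{B_n}{\tau^2}+\frac{n^{1/4}}\tau\Big). \tag{5}$$

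It remains to choose the parameters. Take $L=L(T,\delta)$ so large that, for $|u|\le T$,

$$\Phi(L)\Phi(u)\ge\Phi(u-\delta/3),\qquad \Phi(u-2\delta/3)-\Phi(-L)\ge\Phi(u-\delta).$$

Then take $\tau=M'\rho_n$, where $M'=M'(L,\delta)\ge M$ is so large that (5) gives $J_0\le\delta/3$.

Since $g_\pm(z)=L$ for $z\le s_\pm$, we have $\Phi(U_0^\pm)\ge\Phi(L)\Phi(u_\pm)$. Thus $U_0^\pm\ge u_\pm-\delta/3$, and

$$U_0^0\ge\tfrac12(u_++u_-)-2\delta/3 .$$

Since $g_0(z)=-L$ for $z\ge s_0+2L\tau$, we also have

$$\Phi(U_0^0)\le\mathbf P\{Z_n\le s_0+2L\tau\}+\Phi(-L).$$

These two inequalities prove Lemma 3 with $K_0=2LM'$.

We can now finish the proof of Theorem 1. Let

$$r(u)=\min\{s:\ \mathbf P\{Z_n\le s\}\ge\Phi(u)\}.$$

This function is nondecreasing, and $r(\xi)$ has the law of $Z_n$.

Choose $T\ge2$ with $\mathbf P\{|\xi|>T-1\}\le\eta/2$, and an integer $j\ge1$ with $2T\cdot2^{-j}\le\eta/4$. Put $\delta=\eta/(4j)$ and $K=jK_0(T+1,\delta)$. Let $-T\le u_1\le u_2\le T$. Applying Lemma 3 in $j$ successive rounds of bisection, we obtain

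$$r\big((1-\lambda)u_1+\lambda u_2-\eta/4\big)\le(1-\lambda)r(u_1)+\lambda r(u_2)+K\rho_n$$

for every $\lambda\in[0,1]$ that is a multiple of $2^{-j}$. Any other $\lambda$ can be rounded down to such a multiple. By monotonicity of $r$, the inequality then holds for all $\lambda\in[0,1]$ with $\eta/2$ in place of $\eta/4$.

Let $\varphi$ be the greatest convex minorant of $r$ on $[-T,T]$. It is nondecreasing. Its value at $u$ is the infimum of $(1-\lambda)r(u_1)+\lambda r(u_2)$ over all representations $u=(1-\lambda)u_1+\lambda u_2$. Hence

$$r(u-\eta/2)-K\rho_n\le\varphi(u)\le r(u). \tag{6}$$

Keep $\varphi$ on $[-T+1,T-1]$ and continue it by supporting lines outside this segment.

The right inequality in (6) gives the upper bound of the theorem. The left one gives

$$\mathbf P\{\varphi(\xi)\le s-K\rho_n\}\le\mathbf P\{r(\xi-\eta/2)\le s\}+\eta/2\le\mathbf P\{Z_n\le s\}+\eta,$$

because $r$ is monotone and the normal density is less than 1. ∎

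**Corollary 1.** *Let the functional and the distribution depend on $n$. Suppose that, along a sequence of $n$, the variables $(Z_n-m_n)/\tau_n$ converge in law and $\tau_n/\rho_n\to\infty$. Then the limit is the law of $\varphi(\xi)$ for a convex nondecreasing $\varphi$.*

*For (S) one may take $\tau_n=\sqrt n$ whenever $R_n=o(n)$, and in particular for classes of $e^{o(n)}$ functions.*

Apply Theorem 1 with $\eta_n\to0$ so slowly that $K(\eta_n)\rho_n/\tau_n\to0$. After rescaling, we get convex nondecreasing $\varphi_n$ such that $\varphi_n(\xi)$ has the same limit law. Convergence in law implies convergence of quantiles almost everywhere, so $\varphi_n$ has a finite limit on a dense set. Convex functions with this property converge everywhere to a convex function. The last statement follows from Assertion 2 and Note 2. ∎

**Note 3.** *The scale $\rho_n$ cannot be lowered.*

Let $P$ be uniform on $[0,1]$, and let $s=s_n$ be an integer between $\sqrt n$ and $n/2$. Take the indicators of all subsets of $[0,s/n]$ having at most $s$ points. For (S), almost surely $Z_n=\min(\nu,s)$, where $\nu$ is binomial with parameters $n$ and $s/n$. By Assertion 2, $\rho_n\le\sqrt{2s}$. However,

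$$\frac{Z_n-s}{\sqrt{s(1-s/n)}}\to\min(\xi,0)\quad\text{in law.}$$

This limit is bounded above and is not constant, so it is not the law of a convex function of $\xi$. Thus Theorem 1 fails with a shift $o(\rho_n)$.

**Note 4.** *Every convex nondecreasing $\varphi$ occurs in Corollary 1.*

Suppose first that $\varphi(u)=\max_{j\le N}(c_j+v_ju)$. Let $x=\pm1$ with equal probabilities, and put $Q(x,j)=\frac12+t(v_jx+c_j/\sqrt n)$ with a small fixed $t>0$. For (S), $(Z_n-n/2)/(t\sqrt n)\to\varphi(\xi)$ in law, while $\rho_n=O(n^{1/4})$. A diagonal argument gives all other $\varphi$.

## Limit laws of a fixed class

From now on the functional and $P$ are fixed. Put $G_n=(Z_n-\mathbf EZ_n)/\sqrt n$. We count the point mass at zero among the normal laws.

**Theorem 2.** *There is a set $\mathcal E$ of positive integers with $\sum_{n\in\mathcal E}1/n<\infty$ such that $B_n=o(n)$ outside $\mathcal E$. Along any sequence $n\to\infty$ on which $B_n=o(n)$, the following statements hold.*

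*1) The laws of $G_n$ are tight. Each limit law is that of $\varphi(\xi)$, where $\varphi$ is convex, nondecreasing and $\frac12$-Lipschitz, and $\mathbf E\varphi(\xi)=0$.*

*2) $\liminf\mathbf EG_n^3\ge0$ and $\limsup\operatorname{med}G_n\le0$.*

*3) The following conditions are equivalent: all limit laws are normal; $\mathbf EG_n^3\to0$; $\operatorname{med}G_n\to0$.*

For $\eta>0$ let $\mathcal E_\eta=\{n:B_n>\eta n\}$. Each $n\in\mathcal E_\eta$ has a $w\ge1$ with

$$\gamma_n-\gamma_{n+w}>\eta\,\frac wn\ge\eta\sum_{i=n}^{n+w-1}\frac1i .$$

Cover $\mathcal E_\eta$ by such intervals $[n,n+w)$, starting each time from the least uncovered element. The intervals are disjoint, and the total decrease of $\gamma_n$ is at most 1. Hence

$$\sum_{n\in\mathcal E_\eta}\frac1n\le\frac1\eta .$$

Choose $n_j$ so that the sum of $1/n$ over $\mathcal E_{1/j}\cap[n_j,\infty)$ is at most $2^{-j}$. The union of these sets is the required $\mathcal E$.

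By (a) and the bounded differences inequality [5],

$$\mathbf P\{\pm G_n>s\}\le e^{-2s^2}\qquad(s>0).$$

So the laws are tight, and all moments converge whenever the laws do. By Corollary 1, a limit is the law of $\varphi(\xi)$ with $\varphi$ convex and nondecreasing. A supporting line of slope greater than $\frac12$ would contradict the tail bound. This proves 1).

The limit has the unique median $\varphi(0)$, so the medians converge to it. By Jensen's inequality $\varphi(0)\le\mathbf E\varphi(\xi)=0$, with equality exactly when $\varphi$ is affine.

For the third moment, apply the Gaussian covariance identity to $\varphi^2$ and $\varphi$:

$$\mathbf E\varphi(\xi)^3=2\operatorname{Cov}\big(\varphi(\xi),\Gamma(\xi)\big),\qquad \Gamma(u)=\varphi'(u)\int_0^1\mathbf E\varphi'\big(tu+\sqrt{1-t^2}\,\xi\big)\,dt .$$

The derivative $\varphi'$ is nonnegative and nondecreasing, so $\Gamma$ is nondecreasing. If $\varphi$ is not affine, neither $\varphi$ nor $\Gamma$ is constant, and the covariance is strictly positive. If $\varphi$ is affine, it is zero.

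Finally, $\varphi(\xi)$ is normal exactly when $\varphi$ is affine. Passing to convergent subsequences proves 2) and 3). ∎

The two facts just used about convex functions of a normal variable are known; see Kwapień [15] and van Zwet [16].

**Note 5.** If the means converge uniformly to the expectations, then $R_n=o(n)$. In this case $\mathcal E$ may be taken empty for (S), by Assertion 2. Note 7 shows that this is not so in general.

## The corridor and the normal law

In this section $X$ is a standard Borel space. We identify it with a Borel subset of $[0,1]$.

Call a measurable $\psi:X\to[0,1]$ a *minorant* if, for every $k$,

$$\sum_{i=1}^k\psi(x_i)\le Z(x^k)\quad\text{almost surely.}$$

Every minorant satisfies $P\psi\le\gamma$. Call it a *wall* if $P\psi=\gamma$. A wall plays the part of the additive component in Kingman's decomposition [8].

**Theorem 3.** *A wall exists. If the wall $\psi$ is unique up to null sets, then along every sequence on which $B_n=o(n)$, and in particular outside $\mathcal E$,*
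$$\mathbf E\Big(Z_n-\mathbf EZ_n-\sum_{i=1}^n(\psi(x_i)-\gamma)\Big)^2=o(n).$$
*Along such a sequence, $G_n$ converges in law to $\mathcal N(0,\operatorname{Var}\psi)$.*

Let $a_i^{(n)}$ be the weights of $x^n$. The pairs $(x_i,a_i^{(n)})$, $i\le n$, are exchangeable and lie in a compact square. So every sequence of lengths has a subsequence along which their finite-dimensional laws converge to those of an infinite exchangeable sequence $(x_i,a_i)$.

The law of the points does not depend on $n$, and bounded measurable functions can be approximated in $L_1(P^k)$ by continuous ones. Therefore, for bounded measurable $f$, the expectation of any Lipschitz function of $f(x^k),a_1^{(n)},\dots,a_k^{(n)}$ passes to the limit. In particular,

$$\mathbf Ea_1=\gamma,\qquad \sum_{i=1}^k a_i\le Z(x^k)\quad\text{almost surely for every }k. \tag{7}$$

By de Finetti's theorem the limiting pairs are conditionally iid, with a random law $\mu$. By the law of large numbers, the first marginal of $\mu$ is almost surely $P$.

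Fix a typical $\mu$. Let $\psi_\mu(x)$ be the largest point in the support of the conditional law of $a$ given $x$. Given $\mu$ and the points, the $a_i$ are independent, so (7) implies that $\psi_\mu$ is a minorant. Hence

$$\int a\,d\mu\le P\psi_\mu\le\gamma .$$

The left side has expectation $\gamma$, so both inequalities are almost surely equalities. This means that $\psi_\mu$ is a wall and that $a_1=\psi_\mu(x_1)$ almost surely. In particular, a wall exists.

If the wall is unique, then $a_1=\psi(x_1)$ in every subsequential limit. Thus

$$\mathbf E\,|a_1^{(n)}-\psi(x_1)|\to0 . \tag{8}$$

By (b), the difference $a_{n+1}^{(n+1)}-(Z_{n+1}-Z_n)$ is nonnegative. Its expectation is $n(\gamma_n-\gamma_{n+1})\le B_n/n$. Put $W_n=Z_n-\sum_{i\le n}\psi(x_i)$. Then $|W_{n+1}-W_n|\le1$, and (8) gives

$$\mathbf E(W_{n+1}-W_n)^2\le B_n/n+o(1).$$

Replacing a point amounts to adding one point and removing another. The Efron–Stein inequality [5] and symmetry therefore give

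$$\operatorname{Var}W_n\le2n\,\mathbf E(W_{n+1}-W_n)^2=o(n).$$

The ordinary central limit theorem for $\sum_i\psi(x_i)$ completes the proof. ∎

**Note 6.** *For every class, uniqueness of the wall is generic in the distribution.*

Let $h\in C[0,1]$ be strictly positive. The distribution with density $h/Ph$ has the same minorants as $P$. Its walls are the minorants that maximise $P(h\psi)$. Each of them defines a subgradient at $h$ of the continuous convex function $h\mapsto\sup_\psi P(h\psi)$ on $C[0,1]$.

By Mazur's theorem, a continuous convex function on a separable Banach space has a unique subgradient on a dense $G_\delta$ set. So the wall is unique for a residual set of positive $h$.

**Note 7.** *The exceptional set is needed, even when the wall is unique.*

Let $P$ be uniform on $[0,1]$ and $A=[0,\frac12]$. For $j\ge1$ put $c_j=\frac12+4^{-j}$ and $m_j=100^j$. Take all functions $c_j1_F$ with $F\subset A$ and $|F|\le m_j$. If $\nu$ is the number of sample points in $A$, then for (S), almost surely,

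$$Z_n=\sup_j c_j\min(\nu,m_j).$$

This quantity is at least $\nu/2$, and it equals $\nu/2+o(\nu)$ as $\nu\to\infty$. So $\frac121_A$ is a wall. Every minorant vanishes outside $A$. It cannot exceed $\frac12+\delta$ on a subset of $A$ of positive measure, as long samples from that subset show. The wall is therefore unique.

Now take $n=2m_j$. With probability tending to 1, $|\nu-m_j|\le j\,10^j$. Since $(c_j-c_{j+1})m_j=\frac34\cdot25^j$, for large $j$ the supremum is then attained at the index $j$. Along these lengths,

$$G_n\to\tfrac14\Big(\min(\xi,0)+\frac1{\sqrt{2\pi}}\Big)\quad\text{in law.}$$

This is not the law of a convex function of $\xi$.

It remains to identify the wall of the entropy. Let $\Lambda$ be countable. A *corridor* is a measurable set $\mathcal K\subset X\times[-\varepsilon/2,1+\varepsilon/2]$ with two properties:

- its sections $\mathcal K(x)$ have length $D(x)\ge\varepsilon$ almost everywhere;
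- for every $k$ and almost every $x^k$, the box $\prod_i\mathcal K(x_i)$ lies in $Y(x^k)$ up to a set of volume zero.

We call $D$ the width. Every corridor satisfies $\sum_i\ln D(x_i)\le\ln V(x^k)$ almost surely, and so $P\ln D\le C(\varepsilon)$. A corridor is *maximal* if $P\ln D=C(\varepsilon)$.

The wide corridor theorem [1, Theorem 3] states that a maximal corridor exists for every distribution. For countable $\Lambda$, the sets constructed there are jointly measurable in $(x,y)$.

**Theorem 4.** *Let $X$ be standard Borel and $\Lambda$ countable. Suppose that all maximal corridors have the same width $D_0$ almost everywhere. Then, as $n\to\infty$ outside the set $\mathcal E$ of Theorem 2 for (V),*
$$\frac{\ln V(x^n)-\mathbf E\ln V(x^n)}{\sqrt n}\ \to\ \mathcal N\big(0,\operatorname{Var}\ln D_0(x)\big)\quad\text{in law.}$$

We undo the normalisation in (V). A wall is then a bounded function $\psi$ with $P\psi=C(\varepsilon)$ and $\sum_i\psi(x_i)\le\ln V(x^k)$ almost surely for all $k$. By Theorem 3 it suffices to show that every wall equals $\ln D_0$.

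Let $h$ be bounded and measurable, with $Ph=0$. For small $t>0$, the distribution $P_t=(1+th)P$ is equivalent to $P$. Its entropy per symbol is therefore at least $P_t\psi$. Let $\mathcal K_t$ be a maximal corridor for $P_t$, with width $D_t$. Then

$$P\ln D_t+tP(h\ln D_t)\ge C(\varepsilon)+tP(h\psi).$$

The set $\mathcal K_t$ is also a corridor for $P$, so $P\ln D_t\le C(\varepsilon)$. Consequently

$$P(h\ln D_t)\ge P(h\psi),\qquad P\ln D_t\to C(\varepsilon)\quad(t\to0). \tag{9}$$

Choose a sequence $t\to0$ along which $1_{\mathcal K_t}\to\beta$ and $\ln D_t\to f$ in the weak-star topologies of the respective $L_\infty$ spaces. Put $\mathcal K=\{\beta>0\}$, and let $D(x)$ be the length of its section.

The $k$-fold tensor powers of $1_{\mathcal K_t}$ converge weak-star to that of $\beta$, because product functions span a dense subspace of $L_1$. These powers vanish almost everywhere on the set $\{(x^k,y):y\notin Y(x^k)\}$, and hence so does their limit. Thus $\mathcal K$ has the second property of a corridor.

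The widths $D_t$ converge weak-star to $\int\beta(x,y)\,dy$. Passing to the limit in $D_t\ge e^f(1+\ln D_t-f)$, we find

$$D(x)\ge\int\beta(x,y)\,dy\ge e^{f(x)}\ge\varepsilon\quad\text{almost everywhere.}$$

So $\mathcal K$ is a corridor. By (9), $Pf=C(\varepsilon)$. It follows that $\mathcal K$ is maximal and that $f=\ln D=\ln D_0$.

Now (9) gives $P(h\ln D_0)\ge P(h\psi)$. Replacing $h$ by $-h$ gives equality for every bounded $h$ of mean zero. The functions $\psi$ and $\ln D_0$ also have the same mean, so they coincide almost everywhere. ∎

**Corollary 2.** *Consider a countable class of indicator functions on a standard Borel space, and let $c=\lim n^{-1}\mathbf E\log_2N(x^n)$. Suppose that, up to null sets, there is only one set of probability $c$ almost all finite samples from which receive all possible labellings. Then, outside $\mathcal E$,*
$$\frac{\log_2N(x^n)-\mathbf E\log_2N(x^n)}{\sqrt n}\ \to\ \mathcal N\big(0,\,c(1-c)\big)\quad\text{in law.}$$

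Take $\varepsilon=1$, so that $V=N$. Up to null sets, the sections of a corridor lie in the union of the unit intervals centred at 0 and 1. If a section meets one of these intervals in positive length, the whole interval can be added without losing the corridor property.

A maximal corridor therefore has width $1+1_A$ for some set $A$. Almost all finite samples from $A$ receive all labellings, and maximality means that $P(A)=c$. By hypothesis $A$ is unique. Theorem 4 applies with $\log_2D_0=1_A$, whose variance is $c(1-c)$. ∎
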